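# Estimating Statistical Distance Between Quantum Product States Is DQC1-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

For Bayes nets on a common graph, statistical distance estimation reduces to approximate inference on that graph. We determine what happens when the nodes hold quantum states and the graph has no edges, so that inference is trivial. Estimating the trace distance between two explicit product states within inverse-polynomial error is complete for one-clean-qubit computation (DQC1) under nonadaptive polynomial-time reductions. Hardness holds for additive error and $3\times3$ factors. Containment holds for multiplicative error and factors of any dimension. Thus a classical FPRAS exists if and only if one-clean-qubit acceptance probabilities can be estimated classically in polynomial time. For Bayes nets with quantum leaves on a common graph, we show that approximate inference and one clean qubit together suffice. Hardness for $2\times2$ factors remains open.

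## 1 Introduction

Two things one wants from a succinct probabilistic model are the probabilities of simple events and its distance from another model. For Bayes nets on a common graph, the first is now known to yield the second. We ask whether this relationship depends on the variables being classical.

**Statistical Distance.** The statistical distance, or trace distance, between density matrices $\rho$ and $\sigma$ is

$$d(\rho,\sigma):=\tfrac12\|\rho-\sigma\|_1 .$$

It is the largest total variation distance between the outcomes of one measurement applied to the two states. For diagonal matrices it is the total variation distance itself.

For product distributions, exact computation is #P-complete (Bhattacharyya et al., 2023). However, there is an FPRAS (Feng et al., 2023), which has been derandomized (Feng et al., 2024) and improved to linear time (Anand et al., 2026). Mixtures of products also admit an FPRAS (Bhattacharyya et al., 2026).

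For states prepared by circuits, deciding whether the distance is large or small is QSZK-complete (Watrous, 2002), and BQP-complete for states of polynomial rank (Wang & Zhang, 2023). In those results the states themselves encode a computation. The closest work to ours is that of He et al. (2026), who consider product states given by their factors and obtain a constant-factor approximation.

**Probabilistic Inference.** An inference query asks for $\mathbf{Pr}[X_1\in S_1,\dots,X_n\in S_n]$. Bhattacharyya et al. (2024) reduced distance estimation for Bayes nets on a common graph to exact queries about an auxiliary net on that graph. Our starting point, the paper *Approximate Inference Suffices for Statistical Distance Estimation* (henceforth AIS), shows that multiplicative approximations of these queries are enough. Feng et al. (2025) give a related reduction for certain spin systems, and show that distances between their marginals can be #P-hard to approximate.

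The quantum form of a query asks for $\operatorname{Tr}[\rho\,(M_1\otimes\dots\otimes M_n)]$, where $0\preceq M_i\preceq I$. For a product state this is a product of $n$ small traces.

**The Quantum Gap and Our Contribution.** A classical reduction like that of AIS, if it extended to quantum models, would therefore give an FPRAS for product states. We identify exactly what such an FPRAS would require.

*Trace estimation* is the following problem: given a circuit $U$ on $r$ qubits and $1/\varepsilon$ in unary, approximate $2^{-r}\operatorname{Tr}U$ within $\varepsilon$. It is complete for the one-clean-qubit model DQC1 (Knill & Laflamme, 1998; Shor & Jordan, 2008). It is conjectured to have no efficient classical algorithm.

**Theorem 1.** *Trace estimation reduces, deterministically and nonadaptively in polynomial time, to estimating the statistical distance between two product states with $3\times3$ factors within inverse-polynomial additive error.*

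**Theorem 2.** *Given product states $\rho,\sigma$ with factors of any dimension, a $(1+\varepsilon)$-multiplicative approximation of $d(\rho,\sigma)$ can be computed deterministically with nonadaptive trace estimation queries, in time polynomial in the input size and $1/\varepsilon$.*

Since $d\le1$, a multiplicative estimate is also an additive one. We obtain the following.

**Corollary 3.** *For each $\ell\ge3$, the statistical distance between product states with $\ell\times\ell$ factors has a classical FPRAS if and only if trace estimation has a classical randomized polynomial-time algorithm.*

For Bayes nets whose leaves may be quantum (Definition 7), trace estimation is all that must be added to the theorem of AIS.

**Theorem 4.** *Given oracles for approximate inference and trace estimation, there is an FPRAS for the statistical distance between two Bayes nets with quantum leaves on the same graph. All inference queries concern the classical part of the first net.*

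**Settings Not Covered.** Theorem 1 uses inverse-polynomial accuracy and says nothing about a fixed $\varepsilon$. It also leaves open the case of $2\times2$ factors.

### 1.1 PAPER ORGANIZATION

Section 2 collects definitions and tools. Theorems 1, 2 and 4 are proved in Sections 3, 4 and 5, respectively.

## 2 PRELIMINARIES

**Definition 5** (FPRAS). An *FPRAS* for a nonnegative function is a classical randomized algorithm whose output is within a factor $1+\varepsilon$ of the function value with probability at least $1-\delta$. Its running time must be polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $X_+$ for the positive part of a Hermitian matrix $X$. The symbol poly denotes a polynomial in the input size and $1/\varepsilon$. Real numbers and spectral decompositions of explicit matrices are computed up to exponentially small (backward) error, which we suppress. The following facts are standard (Bhatia, 1997).

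**Lemma 6.** *Let $X,Y$ be Hermitian and let $f$ be $1$-Lipschitz.*

1. *If $X\preceq Y$, then $\operatorname{Tr}X_+\le\operatorname{Tr}Y_+$.*
2. *$|\operatorname{Tr}f(X)-\operatorname{Tr}f(Y)|\le\|X-Y\|_1$ and $\|f(X)-f(Y)\|_F\le\|X-Y\|_F$.*
3. *The ordered eigenvalues of $X$ and $Y$ differ by at most $\|X-Y\|$, and so do the ordered singular values.*
4. *The numbers of singular values of $X$ and of $Y$ above any threshold differ by at most $\operatorname{rank}(X-Y)$.*

### 2.1 PRODUCT STATES AND BAYES NETS

A product state $\rho_1\otimes\dots\otimes\rho_n$ is given by its factors. These are $\ell\times\ell$ density matrices whose entries have rational real and imaginary parts. We call the tensor factors *sites*.

**Definition 7** (Bayes nets with quantum leaves). Such a net is a Bayes net with distribution $P$, together with additional childless nodes. Each additional node $i$ has a table that assigns a density matrix $\rho_i(y)$ to each value $y$ of its parents $\Pi(i)$. The net represents the state

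$$\rho=\sum_xP(x)\,|x\rangle\langle x|\otimes\rho_x,\qquad \rho_x:=\bigotimes_i\rho_i(x_{\Pi(i)}).$$

The next lemma lets us work with unnormalized products.

**Lemma 8.** *Let $X,Y$ be tensor products of positive semidefinite matrices, with traces $0<x\le y$. The product states $\rho=(X/x)\otimes\operatorname{diag}(x/y,1-x/y,0)$ and $\sigma=(Y/y)\otimes\operatorname{diag}(1,0,0)$ satisfy*

$$2y\,d(\rho,\sigma)=\|X-Y\|_1+(y-x)\le2\|X-Y\|_1 .$$

*Proof.* The nonzero blocks of $\rho-\sigma$ are $(X-Y)/y$ and $(1-x/y)X/x$. Moreover, $y-x=\operatorname{Tr}(Y-X)\le\|X-Y\|_1$. $\square$

### 2.2 ONE CLEAN QUBIT

By the Solovay–Kitaev theorem, with global phases tracked classically, the choice of universal gate set in trace estimation is immaterial.

Call a matrix $M$ on $r$ qubits *accessible* if there is an $\alpha\le\mathrm{poly}$ with the following property. For every inverse-polynomial accuracy, one can construct in polynomial time a circuit with $O(\log\mathrm{poly})$ extra qubits whose block with all extra qubits in $|0\rangle$ equals $M/\alpha$ to that accuracy in operator norm.

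**Lemma 9.**

1. *Accessibility is preserved by adjoints, by products of two matrices, and by linear combinations with polynomially many, polynomially bounded coefficients.*
2. *If $M$ is accessible and Hermitian, and $f$ is an efficiently computable real function with $f(0)=0$ and Lipschitz constant at most $\mathrm{poly}$, then $f(M)$ is accessible.*
3. *If $M$ is accessible on $r$ qubits, then two trace estimation queries give $\operatorname{Tr}M$ within $2^r/\mathrm{poly}$, for any prescribed polynomial.*

Item 1 is the block-encoding calculus of Gilyén et al. (2019). Item 2 is their polynomial eigenvalue transformation, which adds two qubits, applied to a Jackson approximation of $f$. For item 3, let $\mathcal U$ be the circuit and let $\Pi$ project the extra qubits onto $|0\rangle$. Then $2\operatorname{Tr}(\Pi\,\mathcal U)=\operatorname{Tr}\mathcal U+\operatorname{Tr}((2\Pi-I)\mathcal U)$. We nest these operations only a constant number of times.

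### 2.3 PRIOR WORK ON STATISTICAL DISTANCE ESTIMATION

The algorithms of Feng et al. (2023), Bhattacharyya et al. (2024) and AIS write the distance as $\sum_xg^*(x)$. They find a samplable upper bound $g\ge g^*$ whose total mass is $O(n)$ times the distance, and then average $g^*/g$.

**Why Commutativity Mattered.** Product states have an analogous upper bound, which we use in Section 4. However, they generally have no common eigenbasis, so there is no ratio $g^*(x)/g(x)$ to evaluate. Theorem 1 shows that this is a computational obstacle.

## 3 FROM TRACE ESTIMATION TO STATISTICAL DISTANCE

To first order, the difference of two nearby product states is $G^{1/2}LG^{1/2}$, where $G$ is a product operator and $L$ is a sum of single-site operators. Neither contains an interaction.

Suppose, however, that $G$ gives weight $\gamma^k$ to configurations with $k$ excitations, for a small $\gamma$. The eigenvalues of order $\gamma^2$ then depend only on the restriction of $L$ to at most two excitations. This restriction makes the sites interact, and we use the interaction to run a circuit.

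The reduction has three components:

1. **Walk**: express $\operatorname{Tr}U$ through the spectrum of a matrix $A$ that flips one bit at a time.
2. **Sites**: build $L$ so that a matrix $V$ on two excitations reproduces the spectrum of $A$.
3. **Readout**: recover the spectrum of $V$ from trace norms.

The walk uses a cyclic Feynman–Kitaev clock, as in Cade & Montanaro (2018). The sites form a perturbation gadget in the sense of Kempe et al. (2006), and our factorization of $A$ follows Szegedy (2004).

### 3.1 ENCODING THE CIRCUIT AS A WALK

Write $x\oplus j$ for $x$ with bit $j$ flipped, and let $\kappa:=1/(1+\sqrt2)$.

**Lemma 10.** *From a circuit $U$ on $r$ qubits one can compute polynomially bounded integers $N,T,W$, positive integers $\nu_1,\dots,\nu_N$ with sum $W-1$, and complex numbers $a_j(w)$ for $j\in[N]$ and $0\le w<W$, with the following properties.*

1. *$\sum_j|a_j(w)|=1$ for every $w$.*
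2. *For $x\in\{0,1\}^N$, put $w(x):=\sum_j\nu_jx_j$ and $A|x\rangle:=\sum_ja_j(w(x))|x\oplus j\rangle$. Then $A=\kappa(\mathcal W+\mathcal W^*)$ for a unitary $\mathcal W$ with $2^{-N}\operatorname{Tr}\mathcal W^{2T}=2^{-r}\operatorname{Tr}U$.*

*Proof.* Assume that $U$ consists of Hadamard gates $\mathsf H$, gates $\operatorname{diag}(1,e^{i\pi/4})$ and controlled-$\mathsf Z$ gates. Let $\mathsf K_j:=(I+i\mathsf X_j)/\sqrt2$. A *weight phase* is a diagonal unitary whose entry at $z\in\{0,1\}^r$ depends only on the Hamming weight $|z|$. Equivalently, it is a function of $\Sigma:=\sum_j\mathsf Z_j$.

We first express $U$ using these gates. We have $\mathsf K_j^2=i\mathsf X_j$ and $\mathsf X_j\Sigma\mathsf X_j=\Sigma-2\mathsf Z_j$. Also,

$$\Sigma^2-(\Sigma-2\mathsf Z_j)^2-(\Sigma-2\mathsf Z_k)^2+(\Sigma-2\mathsf Z_j-2\mathsf Z_k)^2=8\mathsf Z_j\mathsf Z_k .$$

Hence $e^{i\vartheta\mathsf Z_j}$ and $e^{i\vartheta\mathsf Z_j\mathsf Z_k}$ are words of constant length in weight phases and an even number of letters $\mathsf K$. This covers the diagonal gates. With $\mathsf S:=\operatorname{diag}(1,i)$, we have $\mathsf H=\mathsf S^*\mathsf K\mathsf S^*$.

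The words $\mathsf K^4$ and $(\mathsf{SH})^3$ are scalars, and the latter has an odd number of letters $\mathsf K$. Padding with them gives

$$U=\Phi_{T-1}\mathsf K_{j_{T-1}}\cdots\Phi_0\mathsf K_{j_0},$$

where $T=2^m\ge4$ and each $\Phi_t$ is a weight phase.

Let $g_0,\dots,g_{T-1}$ be a cyclic Gray code on $m$ bits, and let $N:=r+1+m$. Write $x=(z,y,g_t)$, where $y$ is one bit. Define

$$\mathcal W|x\rangle:=\begin{cases}(\mathsf X_y+i\mathsf X_{j_t})|x\rangle/\sqrt2&\text{if }|x|\text{ is even},\\ \langle z|\Phi_t|z\rangle\,|z,y,g_{t+1}\rangle&\text{if }|x|\text{ is odd}.\end{cases}$$

Once $t$ and the parity of $|x|$ are fixed, $z$ determines $y$. The space therefore splits into $2T$ copies of the $r$-qubit space. The map $\mathcal W$ permutes these copies cyclically, applying $\mathsf K_{j_0},\Phi_0,\mathsf K_{j_1},\dots$ in turn. Thus $\mathcal W$ is unitary and $\operatorname{Tr}\mathcal W^{2T}=2T\operatorname{Tr}U$.

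Give the bits of $z$ the value $\nu_j=1$, and give the other bits the values $(r+1)2^k$ for $0\le k\le m$. Then $w(x)$ takes every integer value in $[0,W)$, where $W:=2T(r+1)$. It determines $|z|$, $y$ and $t$, and hence the amplitudes of $(\mathcal W+\mathcal W^*)|x\rangle$. These amplitudes lie on three single-bit flips and have moduli $1/\sqrt2$, $1/\sqrt2$ and $1$, whose sum is $1/\kappa$. $\square$

### 3.2 CONSTRUCTING THE STATES

Let $F:=4W(N+1)$. We use a *tape site* for each $j\in[N]$, and a *helper site* for each triple $(j,b,w)$ with $j\in[N]$, $b\in\{0,1\}$ and $0\le w<W$. Let $n:=N+2NW$ be the number of sites. Every site has three basis states, and every basis state has a *level* and a *frequency*.

| Site | States | Levels | Frequencies |
|---|---|---|---|
| tape $j$ | $0,\ 1,\ \ast$ | $0,\ 0,\ 1$ | $0,\quad \nu_j,\quad 2Wj$ |
| helper $(j,b,w)$ | $0,\ 1,\ 2$ | $0,\ 1,\ 2$ | $0,\quad F-w-2Wj+b\nu_j,\quad F-w$ |

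The level and frequency of a configuration are sums over its sites. Define diagonal matrices

$$G:=\gamma^{\text{level}},\qquad D:=\text{frequency}-F.$$

Note that $G=\bigotimes_iG_i$ is a product. Put

$$c_{j,0,w}:=\sqrt{|a_j(w)|},\qquad c_{j,1,w}:=\overline{a_j(w)}\big/\sqrt{|a_j(w)|},$$

with both equal to zero when $a_j(w)=0$. Let $\widehat B$ be the sum over all sites of

$$|0\rangle\langle\ast|+|1\rangle\langle\ast|\quad\text{(tape)},\qquad |0\rangle\langle1|+|1\rangle\langle2|+\sqrt3\,c_{j,b,w}|0\rangle\langle2|\quad\text{(helper)}.$$

Each of these transitions strictly lowers both level and frequency. Let $B$ be the same sum, with each transition multiplied by the square root of its drop in frequency. For a large $\Omega$ and $s\in[5,12]$, set

$$L_s:=\Omega D+\sqrt\Omega\,(B+B^*)-sI .$$

This is a sum $\sum_il_i$ of Hermitian single-site operators. Let $\Lambda=\Omega\cdot\mathrm{poly}$ be an upper bound on $1+\sum_i\|l_i\|$ for all such $s$.

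Let $\mathcal K$ be the span of the configurations of level $2$ with $D=0$. Let $V$ be the compression of $\widehat B^*\widehat B$ to $\mathcal K$.

**Lemma 11.** *We have $D\le-1$ on levels $0$ and $1$. The matrix $V$ has $2^N$ eigenvalues in $[6,11]$, and its other eigenvalues lie in $[0,5]$. There is a fixed rational function $\theta$, without poles in $[6,11]$, that maps the former eigenvalues to those of $A$, with multiplicities.*

**Lemma 12.** *There is a $p\le\mathrm{poly}$, depending only on $U$, such that the following holds. For $\Omega\ge p$ and $0<\gamma\le1/(2n)$, there is an affine function $\mathrm{aff}$ such that, for all $s\in[5,12]$,*

$$\left|\frac{\|G^{1/2}L_sG^{1/2}\|_1}{2\gamma^2}-\operatorname{Tr}(V-s)_+-\mathrm{aff}(s)\right|\le p\,2^N\left(\Omega^{-1/2}+\Lambda^4\gamma^{1/2}\right).$$

For $\lambda\in[6,11]$, let $f(\lambda)$ be the Chebyshev polynomial of degree $2T$, evaluated at $\theta(\lambda)/(2\kappa)$ clipped to $[-1,1]$. Extend $f$ linearly to the value $0$ at $5$ and at $12$, and by zero outside $[5,12]$. Then $f$ is $O(T^2)$-Lipschitz.

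Its piecewise linear interpolant on a grid of mesh $h$ in $[5,12]$ has the form $\widetilde f(\lambda)=\sum_k\mu_k(\lambda-s_k)_+$. Since $\widetilde f$ vanishes for $\lambda\ge12$,

$$\sum_k\mu_k=\sum_k\mu_ks_k=0,\qquad\text{while}\qquad\sum_k|\mu_k|=O(T^2/h).\tag{1}$$

---

**Algorithm 1** Trace estimation via statistical distance.

**Require:** Circuit $U$ and accuracy $\varepsilon$. The parameters $h,\Omega,\gamma,\eta,\xi$ are fixed in Section 3.3.

**Ensure:** $\operatorname{Re}2^{-r}\operatorname{Tr}U$ within $\varepsilon$.

1. Construct the sites. Let $Y_i:=G_i/\operatorname{Tr}G_i$ and $Y:=\bigotimes_iY_i$.
2. For each $k$, write $L_{s_k}=\sum_il_i$ and let $X_k:=\bigotimes_iY_i^{1/2}(I+\eta l_i)Y_i^{1/2}$.
3. Obtain an estimate $t_k$ of $\|X_k-Y\|_1$ from one distance query of additive accuracy $\xi$, using Lemma 8.
4. Return $\dfrac{\operatorname{Tr}G}{2^{N+1}\gamma^2\eta}\sum_k\mu_kt_k$.

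---

### 3.3 CORRECTNESS ANALYSIS

*Proof of Theorem 1.* By Lemmas 10 and 11,

$$2^{-N}\operatorname{Tr}f(V)=2^{-N}\operatorname{Re}\operatorname{Tr}\mathcal W^{2T}=\operatorname{Re}2^{-r}\operatorname{Tr}U .$$

Replacing $f$ by $\widetilde f$ changes this by $O(T^2h)$.

At most $2^Nn^k$ configurations have level $k$, so $\operatorname{Tr}G\le2^{N+1}$ when $\gamma\le1/(2n)$. Suppose that $\eta\Lambda\le1/2$. Then the factors of $X_k$ are positive, and $\operatorname{Tr}X_k\in[1/2,2]$. Moreover, $\|\bigotimes_i(I+\eta l_i)-I-\eta L_{s_k}\|\le\eta^2\Lambda^2$. Hence

$$t_k=\frac{\eta}{\operatorname{Tr}G}\|G^{1/2}L_{s_k}G^{1/2}\|_1+O(\eta^2\Lambda^2+\xi).$$

Apply Lemma 12. The affine term cancels by (1), so the error of Algorithm 1 is at most

$$O(T^2h)+O(T^2/h)\left(p\,\Omega^{-1/2}+p\Lambda^4\gamma^{1/2}+\frac{\eta\Lambda^2}{\gamma^2}+\frac{\xi}{\gamma^2\eta}\right).$$

Choose $h$, $1/\Omega$, $\gamma$, $\eta$ and $\xi$, in this order, to be sufficiently small inverse polynomials. The error is then at most $\varepsilon$.

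The queries are nonadaptive, and each concerns $n+1$ factors of dimension $3$. Rounding the factors to rational density matrices changes the distance by at most the sum of the rounding errors. Running the algorithm on $-iU$ gives the imaginary part. $\square$

It remains to prove the two lemmas. We begin with the spectrum of $V$.

*Proof of Lemma 11.* For a configuration, let $w_0\in[0,W)$ be the sum of $\nu_j$ over the tape sites in state $1$. For a helper $(j,b,w)$, put $u:=w_0-w+b\nu_j$, so that $-W<u<2W$. The configurations of level at most $2$ are as follows.

| Sites of positive level | Value of $D$ |
|---|---|
| at most two tape sites | $D<W+4WN-F<0$ |
| one helper in state 1 | $D=u-2Wj<0$ |
| two helpers in state 1 | $D>F-2W-4WN>0$ |
| one helper in state 2 | $D=w_0-w$ |
| one helper in state 1, and tape site $j'$ | $D=u+2W(j'-j)$ |

Since $D$ is integral, the first claim follows. In the last row, $D=0$ exactly when $j'=j$ and $u=0$.

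Write $\tau(x,j):=(j,x_j,w(x))$ and $\tau'(x,j):=(j,1-x_j,w(x))$. Let $x^{\ast j}$ be $x$ with bit $j$ replaced by $\ast$. The table shows that $\mathcal K$ has three basis vectors for each pair $(x,j)$:

- $\mathbf p_{x,j}$, with tape $x$ and helper $\tau(x,j)$ in state $2$;
- $\mathbf p'_{x,j}$, with tape $x$ and helper $\tau'(x,j)$ in state $2$;
- $\mathbf q_{x,j}$, with tape $x^{\ast j}$ and helper $\tau(x,j)$ in state $1$.

Let $|y;\tau\rangle$ denote tape $y$ with helper $\tau$ in state $1$. Helpers that are not mentioned are in state $0$. With $\tau=\tau(x,j)$ and $\tau'=\tau'(x,j)$,

$$\begin{aligned}\widehat B\,\mathbf p_{x,j}&=\sqrt3\,c_\tau|x\rangle+|x;\tau\rangle,\\ \widehat B\,\mathbf p'_{x,j}&=\sqrt3\,c_{\tau'}|x\rangle+|x;\tau'\rangle,\\ \widehat B\,\mathbf q_{x,j}&=|x;\tau\rangle+|x\oplus j;\tau\rangle+|x^{\ast j}\rangle .\end{aligned}$$

The vectors $|x;\tau\rangle$, $|x;\tau'\rangle$ and $|x\oplus j;\tau\rangle$ are all distinct as $(x,j)$ varies. Indeed, the three kinds of vector $|y;(j,b,w)\rangle$ are told apart by whether $y_j=b$ and whether $w(y)=w$. The vector $|x^{\ast j}\rangle$ is shared by exactly $(x,j)$ and $(x\oplus j,j)$.

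Let $R$ be the involution $(x,j)\mapsto(x\oplus j,j)$. In the order $\mathbf p,\mathbf p',\mathbf q$, we obtain

$$V=3C^*C+E,\qquad C=\begin{pmatrix}C_0&C_1&0\end{pmatrix},\qquad E=\begin{pmatrix}I&0&I\\0&I&0\\I&0&3I+R\end{pmatrix},$$

where $C_0|x,j\rangle=c_{\tau(x,j)}|x\rangle$ and $C_1|x,j\rangle=c_{\tau'(x,j)}|x\rangle$.

Lemma 10 gives $C_0C_0^*=C_1C_1^*=I$. We also have $C_0RC_0^*=A$. To see this, note that both matrices are Hermitian, and that $|a_j(w(x\oplus j))|=|a_j(w(x))|$. For $x_j=1$, the $(x\oplus j,x)$ entry of $C_0RC_0^*$ is therefore

$$c_{j,0,w(x\oplus j)}\,\overline{c_{j,1,w(x)}}=a_j(w(x)).$$

Now $3C^*C$ is $6$ times a projection of rank $2^N$, and $0\preceq E\preceq5I$. This locates the eigenvalues of $V$ as claimed.

For $\lambda\ge6$, let $M(\lambda):=3C(\lambda-E)^{-1}C^*$. The map $\psi\mapsto C\psi$ is a bijection from $\ker(V-\lambda)$ to $\ker(M(\lambda)-I)$, with inverse $3(\lambda-E)^{-1}C^*$. On the eigenspace $R=\pm1$, the $\mathbf p,\mathbf p$ block of $(\lambda-E)^{-1}$ is the scalar

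$$\phi_\pm:=\left(\lambda-1-\frac1{\lambda-3\mp1}\right)^{-1}.$$

Therefore $M(\lambda)=\alpha(\lambda)I+\beta(\lambda)A$, where

$$\alpha=\frac3{\lambda-1}+\frac32(\phi_++\phi_-),\qquad\beta=\frac32(\phi_+-\phi_-)>0 .$$

With $\theta:=(1-\alpha)/\beta$, we get $\dim\ker(V-\lambda)=\dim\ker(A-\theta(\lambda))$.

Finally, $\langle v|M(\lambda)|v\rangle$ is strictly decreasing in $\lambda$ for every $v\ne0$. Distinct eigenvalues of $V$ in $[6,11]$ thus have distinct images under $\theta$. Their multiplicities sum to $2^N$, so the images exhaust the spectrum of $A$. $\square$

Next we show that the trace norm reveals $V$.

*Proof of Lemma 12.* Write $L=L_s$ and $X:=G^{1/2}LG^{1/2}$. Let the subscripts $<$, $2$ and $>$ refer to the levels below, equal to and above $2$. Put $J:=2n^32^N$. Level $2$ has dimension at most $J$, and $\operatorname{Tr}G_>\le\gamma^3J$.

For $\Omega\ge p$, Lemma 11 gives $L_{<<}\preceq-I$. Define the Schur complement

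$$S:=L_{22}-L_{2<}L_{<<}^{-1}L_{<2}.$$

**Step 1: Isolating level 2.** We claim that

$$\left|\gamma^{-2}\operatorname{Tr}X_+-\operatorname{Tr}S_+\right|\le6\Lambda^4\gamma^{1/2}J.\tag{2}$$

For the upper bound, let $S'$ be the Schur complement of $L_{<<}$ in all of $L$. Its level-2 block is $S$, and $\|S'\|\le2\Lambda^2$. Since $L_{<<}$ is negative definite, $L\preceq0\oplus S'$.

The matrix $G^{1/2}(0\oplus S')G^{1/2}$ consists of $\gamma^2S$ and three other blocks. By Hölder's inequality, each of the three has trace norm at most $2\Lambda^2\gamma^{5/2}J$. Lemma 6 now gives the upper bound.

For the lower bound, define a map on level $2$ by

$$Qv:=\gamma\,G^{-1/2}\left(-L_{<<}^{-1}L_{<2}v,\ v,\ 0\right).$$

Then $Q^*XQ=\gamma^2S$. Since $G_<\succeq\gamma I$, we have $\|Q\|^2\le1+\gamma\Lambda^2$. Hence

$$\gamma^2\operatorname{Tr}S_+\le\operatorname{Tr}(Q^*X_+Q)\le(1+\gamma\Lambda^2)\operatorname{Tr}X_+ .$$

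Together with $\operatorname{Tr}S_+\le2\Lambda^2J$, this proves (2).

**Step 2: Isolating $\mathcal K$.** In this step, errors are in operator norm and poly is independent of $\Omega$ and $\gamma$. Since $B$ strictly lowers the level, $L_{22}=\Omega D-s$ and $L_{<2}=\sqrt\Omega\,B_{<2}$. Also,

$$-L_{<<}/\Omega=-D_<+O(\mathrm{poly}/\sqrt\Omega),\qquad -D_<\succeq I .$$

It follows that, on level $2$,

$$S=\Omega D+V'-s+O(\mathrm{poly}/\sqrt\Omega),\qquad V':=(B_{<2})^*(-D_<)^{-1}B_{<2}.$$

Let $P_\omega$ be the eigenprojections of $D$ on level $2$. The eigenvalues $\omega$ are polynomially bounded integers. The matrix

$$K:=\sum_{\omega\ne\omega'}\frac{P_\omega V'P_{\omega'}}{\omega-\omega'}$$

is anti-Hermitian, has norm at most poly, and satisfies $V'+[K,D]=\sum_\omega P_\omega V'P_\omega$. Taylor expansion gives the Schrieffer–Wolff identity

$$e^{K/\Omega}Se^{-K/\Omega}=\sum_\omega P_\omega(\Omega\omega+V'-s)P_\omega+O(\mathrm{poly}/\sqrt\Omega).$$

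Take $\Omega>\|V'\|+12$. The blocks with $\omega<0$ are then negative definite. The blocks with $\omega>0$ are positive definite, and their total trace is affine in $s$.

The block with $\omega=0$ acts on $\mathcal K$. A transition out of $\mathcal K$ reaches a configuration where $-D$ equals the drop in frequency. Thus $(-D_<)^{-1/2}B=\widehat B$ on $\mathcal K$, and $P_0V'P_0=V$.

Consequently, $\operatorname{Tr}S_+$ equals $\operatorname{Tr}(V-s)_+$ plus an affine function of $s$, up to an error $J\cdot\mathrm{poly}/\sqrt\Omega$. Combine this with (2) and the identity $\|X\|_1=2\operatorname{Tr}X_+-\operatorname{Tr}X$, in which $\operatorname{Tr}X$ is also affine in $s$. $\square$

## 4 FROM STATISTICAL DISTANCE TO TRACE ESTIMATION

Notation is reset in this section. The difficulty is that a product state may be concentrated on an exponentially small fraction of its space, which a normalized trace does not detect. We separate the eigenvalues by scale and compress the space at each scale.

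As in AIS, we begin with one term per site:

$$\rho-\sigma=\sum_i\rho_{<i}\otimes(\rho_i-\sigma_i)\otimes\sigma_{>i}.$$

Let $Z:=\sum_i\|\rho_i-\sigma_i\|_1$. If $Z=0$, we output $0$. Otherwise, splitting each $\rho_i-\sigma_i$ into its positive and negative parts gives

$$\Delta:=(\rho-\sigma)/Z=\sum_{a=1}^mc_aA_a,$$

where $m\le2n$, $\sum_a|c_a|=1$, and the $A_a$ are product states. Partial traces contract the trace norm, so $\|\Delta\|_1\ge1/n$. It suffices to estimate $\|\Delta\|_1$ within $O(\varepsilon')$, where $\varepsilon'$ is a small constant times $\varepsilon/n$.

Mix each factor of $A_a$ with a small multiple of the identity and round its eigenvalues down. At a total cost of $\varepsilon'$ in trace norm, the $i$th factor becomes

$$U_{a,i}\operatorname{diag}\left(2^{-e_{a,i}(v)}\right)_{v\in[\ell]}U_{a,i}^*,\qquad\sum_v2^{-e_{a,i}(v)}\le1 .$$

Here $U_{a,i}$ is unitary, and $e_{a,i}(v)\in[0,q]$ is a multiple of $1/q$ for an integer $q\le\mathrm{poly}$. From now on, $\Delta$ denotes the rounded matrix.

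Put $U_a:=\bigotimes_iU_{a,i}$, and call $e_a(x):=\sum_ie_{a,i}(x_i)$ the *cost* of $x$. At most $2^e$ strings have cost at most $e$. This remains true for substrings, and when different sites use different indices $a$.

### 4.1 SEPARATING THE SCALES

Let $f(t):=\min(1,(|t|-1)_+)$. For integers $k,b\ge1$, define

$$\mathcal I_k:=\{(a,x):|e_a(x)-k|\le b\},\qquad\Delta_k:=\sum_{(a,x)\in\mathcal I_k}c_a2^{-e_a(x)}U_a|x\rangle\langle x|U_a^*.$$

The next lemma recovers a trace norm from eigenvalue counts at all scales. The underlying idea appears in Haagerup's (1979) construction of noncommutative $L^1$.

**Lemma 13.** *For every $K\ge1$,*

$$\left|\|\Delta\|_1-\sum_{k=1}^K2^{-k}\operatorname{Tr}f(2^k\Delta_k)\right|\le(2m+4)2^{-b}+\ell^n2^{-K}.$$

### 4.2 COMPRESSING A SCALE

Fix $k$. Index the following two matrices by $\mathcal I_k$:

$$\Gamma_{(a,y),(a',x)}:=\prod_i\langle y_i|U_{a,i}^*U_{a',i}|x_i\rangle,\qquad J:=\operatorname{diag}\left(c_a2^{k-e_a(x)}\right).$$

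The matrix $\Gamma$ is the Gram matrix of the vectors $U_a|x\rangle$. Hence $2^k\Delta_k$ and $\Gamma^{1/2}J\Gamma^{1/2}$ have the same nonzero eigenvalues. We also have $|\mathcal I_k|\le m2^{k+b}$, $\|\Gamma\|\le m$ and $\|J\|\le2^b$.

The *hybrids* of the entry $((a,y),(a',x))$ are the strings $(y_{\le i},x_{>i})$, with costs $e_a(y_{\le i})+e_{a'}(x_{>i})$. For an integer $b'\ge1$, obtain $\widetilde\Gamma$ from $\Gamma$ by setting to zero every entry that has a hybrid of cost greater than $k+b+b'$.

**Lemma 14.** *We have $\|\widetilde\Gamma-\Gamma\|_F^2\le m^2n2^{k+b-b'}$ and $\|\widetilde\Gamma\|\le m$. Suppose that $k\le\mathrm{poly}$ and $b,b'=O(\log\mathrm{poly})$. Then $\mathcal I_k$ can be identified with a set of basis states of $k+O(\log\mathrm{poly})$ qubits so that $\widetilde\Gamma$ and $J$, extended by zero, are accessible.*

The encoding is enumerative coding (Cover, 1973). Cleve & DiVincenzo (1996) used such coding for quantum data compression.

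### 4.3 CORRECTNESS ANALYSIS

*Proof of Theorem 2.* Choose $K\le\mathrm{poly}$ and $b=O(\log\mathrm{poly})$ so that the error in Lemma 13 is at most $\varepsilon'$. It remains to estimate each $\operatorname{Tr}f(2^k\Delta_k)$ within $O(2^k\varepsilon'/K)$.

Let $\psi(t):=\min(\sqrt{t_+},t_+/\xi)$. This function is $(1/\xi)$-Lipschitz, and it is within $\xi$ of $\sqrt t$ for $t\ge0$. Put $M:=\psi((\widetilde\Gamma+\widetilde\Gamma^*)/2)$. By Lemmas 6 and 14,

$$\|M-\Gamma^{1/2}\|_1\le\xi|\mathcal I_k|+\xi^{-1}\sqrt{|\mathcal I_k|}\,\|\widetilde\Gamma-\Gamma\|_F\le2^{k+b}\left(m\xi+\xi^{-1}\sqrt{m^3n2^{-b'}}\right).$$

By Lemma 6 again,

$$|\operatorname{Tr}f(MJM)-\operatorname{Tr}f(2^k\Delta_k)|\le2^{b+1}\sqrt m\,\|M-\Gamma^{1/2}\|_1 .$$

Choose $\xi=1/\mathrm{poly}$ and then $b'=O(\log\mathrm{poly})$ so that the right side is at most $2^k\varepsilon'/K$.

By Lemmas 9 and 14, $f(MJM)$ is accessible on $k+O(\log\mathrm{poly})$ qubits. Two trace estimation queries therefore give its trace within $2^k\varepsilon'/K$. We sum these estimates with weights $2^{-k}$ and multiply by $Z/2$. $\square$

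We now prove the two lemmas.

*Proof of Lemma 13.* The number $2^{-k}f(2^kt)$ is the length of $[2^{-k},2^{1-k}]\cap[0,|t|]$. Since $\|\Delta\|_1\le1$, we get

$$\|\Delta\|_1=\sum_{k\ge1}2^{-k}\operatorname{Tr}f(2^k\Delta).$$

The terms with $k>K$ contribute at most $\ell^n2^{-K}$. For the other terms, we pass from $\Delta$ to $\Delta_k$ in two steps.

First delete the pairs $(a,x)$ of cost greater than $k+b$. This moves each singular value of $2^k\Delta$ by at most $2^{-b}\le1/2$. Thus a singular value $t$ of $\Delta$ matters only if $2^kt>1/2$. Summed over $k$, its contribution to the error is at most $2^{-b}\sum_{k:\,2^{-k}<2t}2^{-k}\le4t\,2^{-b}$. The total over all singular values is at most $4\cdot2^{-b}$.

Next delete the $r_k$ pairs of cost less than $k-b$. This is a perturbation of rank at most $r_k$. Now $\operatorname{Tr}f$ is the number of singular values above a threshold, averaged over thresholds in $[1,2]$. It therefore changes by at most $r_k$, and

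$$\sum_k2^{-k}r_k=\sum_{a,x}\ \sum_{k>e_a(x)+b}2^{-k}\le2m\,2^{-b}.\qquad\square$$

*Proof of Lemma 14.* Fix $a,a',i$, and suppose that the $i$th hybrid of an entry costs more than $k+b+b'$. Each of $x$ and $y$ costs at most $k+b$. Hence the opposite hybrid $(x_{\le i},y_{>i})$ costs less than $k+b-b'$, and there are at most $2^{k+b-b'}$ choices for it.

For each choice, the squared moduli of the entries sum to at most $1$ over $(y_{\le i},x_{>i})$, because every $U_{a,i}^*U_{a',i}$ is unitary. Summing over $a,a',i$ proves the Frobenius bound.

**Encoding.** The *code* of a suffix $x_{\ge i}$ is the pair $(e,u)$. Here $e$ is its cost, and $u\in[0,2^e)$ is its lexicographic rank among the suffixes on the same sites with cost exactly $e$. Suffixes with the same first symbol occupy an interval of ranks, so

$$u(x_{\ge i})=o_i(e,x_i)+u(x_{>i}).$$

Costs take polynomially many values, so dynamic programming computes all interval endpoints $o_i(e,v)$ in polynomial time. Prefixes are coded symmetrically, by reading them backwards.

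A hybrid is stored in two small cost registers and a main register of $k+b+b'+2$ qubits. The prefix rank and suffix rank lie at opposite ends of the main register, with their least significant bits outermost and zeros between them. A rank of cost $e$ occupies $\lceil e\rceil$ bits. The two ranks therefore do not overlap if the hybrid costs at most $k+b+b'$.

We represent $(a,x)\in\mathcal I_k$ by $a$, an empty prefix, and the suffix code of $x$.

**Sweeping.** Fix $a,a'$. First test that the registers validly encode some $x$ with $(a',x)\in\mathcal I_k$. Then do the following for $i=1,\dots,n$.

1. Compare $u$ with the interval endpoints, and write $x_i$ into a symbol register that is initially zero.
2. Subtract $o_i(e,x_i)$ from $u$, and then subtract $e_{a',i}(x_i)$ from $e$.
3. Apply $U_{a,i}^*U_{a',i}$ to the symbol register, which now holds $y_i$.
4. Test that the new hybrid costs at most $k+b+b'$.
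5. Run steps 2 and 1 in reverse on the prefix, using the costs $e_a$. This appends $y_i$ and clears the symbol register.

Adding a constant is a sequence of increments, and a comparison with a constant is a disjoint union of subcube tests. Both take polynomially many multiply controlled NOT gates and $O(1)$ reusable work qubits. We control on the small registers by listing their polynomially many values.

Following Low & Wiebe (2018), each failed test increments a counter of $O(\log n)$ qubits. The block in which the counter ends at zero retains exactly the branches that pass every test.

Call the resulting accessible contraction $T_{a,a'}$. Its entry from the suffix code of $x$ to the prefix code of $y$ is $\prod_i\langle y_i|U_{a,i}^*U_{a',i}|x_i\rangle$ if all hybrids pass the test, and zero otherwise. In particular, $T_{a,a}$ just converts valid suffix codes to prefix codes. Therefore

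$$\widetilde\Gamma=\sum_{a,a'}|a\rangle\langle a'|\otimes T_{a,a}^*T_{a,a'}.$$

This matrix is accessible by Lemma 9. It has $m\times m$ blocks, each a contraction, so its norm is at most $m$. Finally, $J$ is a linear combination of the projections onto valid codes with given $a$ and $e$, so it is accessible too. $\square$

## 5 FROM QUANTUM LEAVES TO PROBABILISTIC INFERENCE

We combine Theorem 2 with the importance sampling scheme recalled in Section 2.3.

*Proof of Theorem 4.* Let the two nets have $n$ nodes, states $\rho,\sigma$, and classical parts $P,Q$ with conditional tables $P_i,Q_i$. Order the nodes topologically, with the quantum leaves last. We have

$$\|\rho-\sigma\|_1=\sum_xg^*(x),\qquad g^*(x):=\|P(x)\rho_x-Q(x)\sigma_x\|_1 .$$

Theorem 2 and Lemma 8 give a multiplicative estimate of any $g^*(x)$. If $P(x)Q(x)=0$, its value is simply $P(x)+Q(x)$.

View the conditional distributions of classical nodes as diagonal density matrices. For every node $i$, let $t_i(y):=\|\rho_i(y)-\sigma_i(y)\|_1$. For a quantum leaf, put $g_i(x):=P(x)\,t_i(x_{\Pi(i)})$. For a classical node, put

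$$g_i(x):=\Big(\prod_{h<i}P_h\Big)\,|P_i-Q_i|\,\Big(\prod_{h>i}Q_h\Big),$$

where the products run over classical nodes and all tables are evaluated at $x$. Telescoping gives

$$g^*(x)\le|P(x)-Q(x)|+P(x)\|\rho_x-\sigma_x\|_1\le\sum_ig_i(x)=:g(x).$$

Writing $P(y)$ and $Q(y)$ for the marginals on $\Pi(i)$, we have

$$\sum_xg_i(x)=\sum_yP(y)t_i(y)\le\sum_y\|P(y)\rho_i(y)-Q(y)\sigma_i(y)\|_1+\sum_y|P(y)-Q(y)|\le2\|\rho-\sigma\|_1 .$$

The last step holds because partial traces contract the trace norm. Let $Z:=\sum_xg(x)$. One inference query per pair $(i,y)$ estimates $Z$, and we output $0$ if $Z=0$. Otherwise, under $\pi:=g/Z$, the ratio $g^*/g\in[0,1]$ has mean $\|\rho-\sigma\|_1/Z\ge1/(2n)$.

We sample from $\pi$ in three steps.

1. Choose $(i,y)$ with probability proportional to $P(y)t_i(y)$.
2. Using inference queries, sample the classical nodes before $i$ one at a time from $P$ conditioned on $x_{\Pi(i)}=y$.
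3. If $i$ is classical, choose $x_i$ with probability proportional to $|P_i-Q_i|$. Sample the later classical nodes from the tables of $Q$.

With queries of accuracy $O(\varepsilon/n)$, the resulting law is pointwise within a factor $1+O(\varepsilon)$ of $\pi$. By Hoeffding's inequality, $O(n^2\varepsilon^{-2}\log\delta^{-1})$ samples estimate the mean of $g^*/g$ within a factor $1+O(\varepsilon)$, with probability at least $1-\delta$. The multiplicative errors in $g^*$ and $Z$ pass through the average. Multiplying by $Z/2$ and rescaling $\varepsilon$ completes the proof. $\square$
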